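# Rolling-horizon capacity planning for multi-product, multi-machine systems: when are forecasts enough?

Claude

*Autonomous unpublished manuscript*

We consider the capacity planning model of Zhang *et al.* (2004), with negligible inventories and backorders and non-increasing discounted tool prices, and we let the planner revise the plan in every period. The planner sees the current demand distributions but has no model of how they will be revised. The benchmark is the optimal adaptive policy that has such a model. Under proportional production, we give a policy whose expected cost is at most twice the optimum, for any demand process, any lead times and any number of products and tools. The factor is three if tools have linear operating costs and can be retired with the same notice as is needed to buy them. With a common lead time, a randomized minimum-cut policy lowers these factors to $e/(e-1)$ and two. Under revenue-maximizing production no constant factor is possible. With $K$ product families and $\Lambda$ distinct lead times, the best achievable factor is of order $\min\{\Lambda,\log K\}$. The lower bound holds even if the demand distribution is known and only the dates on which information arrives are not.

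## 1. Introduction

A semiconductor fab orders its tools long before it knows what they will be asked to produce. Zhang *et al.* (2004) showed that if scarce capacity is shared proportionally among the product families, then the best purchase plan for a given set of forecasts is a minimum cut. Their plan is fixed in the first period. They observe that a manufacturer would replan as forecasts change, and that it might instead choose production to maximize revenue. We ask how well such a manufacturer can do, and whether the production rule matters. Three things make this question difficult.

- Forecasts do not describe their own revision: A forecast gives the distribution of demand in a future period. It does not say when the uncertainty will be resolved. A multi-stage stochastic program needs that information as input.
- Lead times differ: The tools that must work together in one period are ordered on different dates, under different forecasts.
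- Re-solving is unsafe: Suppose that one tool costs 1 and has no lead time. Without it, sales worth $\epsilon$ are lost in period 1, and sales worth $2/\epsilon$ are lost in period 2 with probability $\epsilon$. The optimal static plan buys at once and pays 1. If the uncertainty is resolved before the second decision, waiting costs only $2\epsilon$.

We call a policy *rolling* if it relies on forecasts and has no model of their revision. We compare it with the optimal adaptive policy under the same production rule. Throughout, forecasts are correct conditional distributions, discounted prices do not rise, operating costs are linear, and retiring a tool takes the same notice as buying one.

Our main result is a separation between the two production rules. Under proportional production, a rolling policy comes within a factor of three of the optimum, and within a factor of two if there are no operating costs. Under revenue-maximizing production, the best factor is $\Theta(\min\{\Lambda,\log K\})$. If there are no operating costs and $K$ is unrestricted, it lies between $\Lambda$ and $\Lambda+1$. Thus the assumption that makes the static problem a minimum cut also makes forecasts sufficient, up to a constant, for the adaptive problem. Without it, knowing when information will arrive can be worth an unbounded factor.

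Section 2 reviews earlier work and Section 3 describes the forecast model. Section 4 develops the policies, Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Literature review

Most adaptive capacity models assume that the evolution of information is known. Eberly and Van Mieghem (1997) characterize optimal investment in several factors. Huang and Ahmed (2009) work on a scenario tree and give an asymptotically optimal scheme. For online packing, Cetin *et al.* (2025) replace the tree by a conditional simulator. Heath and Jackson (1994) model forecast revisions explicitly.

The closest work is Truong and Roundy (2011). Building on the cost balancing of Levi *et al.* (2007), they obtain a factor of two for multi-product, multi-machine capacity expansion, under monotone production and under revenue-maximizing production. The idea of separating lost sales among the tools is theirs, and we claim no novelty for the factor two in pure expansion. We add retirement, and we improve the factor for proportional production with a common lead time. We also show that under revenue maximization a constant factor requires either a restriction on the instances or more information than forecasts.

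A second line of work treats demand as adversarial and has no lead times. For one resource that is never retired, the optimal factors are 2 for deterministic policies and $e/(e-1)$ for randomized ones (Karlin *et al.*, 1994). Wang and Wong (2016) and Zhang and Conitzer (2020) extend $e/(e-1)$ to combinatorial versions with fixed prices. With retirement, the optimal factors for one resource are 3 and 2 (Lin *et al.*, 2013; Bansal *et al.*, 2015; Albers and Quedenfeld, 2018).

With $M$ resources these factors generally grow. Deterministic policies lose a factor of $2M$ when the resources are substitutes (Albers and Quedenfeld, 2021). For general convex costs the factor is linear in $M$ (Sellke, 2020; Christianson, 2026). Theorem 3 below retains the one-resource factors for every $M$.

Several of our techniques are borrowed. The accounts of Section 4.3 are a primal-dual scheme in the style of Bar-Yehuda and Even (1981). The price split in Lemma 1 is the fractional subadditivity studied by Feige (2009). Appendix A adapts the online covering updates of Buchbinder and Naor (2009) and Gupta and Nagarajan (2014), with the cover inequalities of Carr *et al.* (2000). Theorem 3 perturbs the hindsight optimum at random, as do Andrew *et al.* (2013) and Sellke (2020).

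Hidden paths in trees are a standard source of online covering lower bounds (Alon *et al.*, 2009). Those bounds do not apply here, because production is chosen after demand is known, and because our adversary controls only the timing of information.

## 3. Notation and forecast model

We follow Zhang *et al.* (2004) where possible. All costs are discounted.

- $t\in\{1,\dots,T\}$, $m\in\{1,\dots,M\}$ and $k\in\{1,\dots,K\}$ index periods, tool types and product families;
- $\lambda(m)$ = lead time of type $m$, and $\Lambda$ = number of distinct lead times;
- $\mathbf D(t)\in\Re_+^K$ = demand in period $t$;
- $\mathbf c(t)>0$ = vector of unit lost sales costs;
- $\mathbf u\ge0$ = utilization matrix, with rows $\mathbf u_m$;
- $x_m(t)\in\{0,\dots,N_m\}$ = number of added type $m$ tools in service, with $\mathbf x(0)=\mathbf 0$;
- $\kappa_m(t)=\kappa_m^0(t)+a_mx_m(t)$ = capacity, where $\kappa^0_m(t)\ge0$ is already installed and $a_m>0$ is the capacity of one tool;
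- $p_m(t)>0$ = price of a type $m$ tool that enters service in period $t$;
- $h_m(t)\ge0$ = operating cost of an added type $m$ tool in period $t$.

**Assumption 1.** (Forecasts) The information available for decisions in period $s$ is $\mathcal F_s$, where $(\mathcal F_s)$ is a filtration. Each $\mathbf D(t)$ has a finite mean. The *forecast* for period $t$ issued in period $s$ is the conditional distribution of $\mathbf D(t)$ given $\mathcal F_s$.

Demand may be non-stationary and arbitrarily correlated. Ray-based forecasts are a special case.

## 4. Rolling policies

### 4.1. *Assumptions*

**Assumption 2.** (Lead times and prices) The number $x_m(t)$ is fixed in period $t-\lambda(m)$. The cost data are deterministic, and $p_m(t)$ is non-increasing in $t$.

Decisions therefore begin before period 1. An initial interval without deliveries can be represented by prohibitive prices.

**Assumption 3.** (Production) There are no inventories or backorders. Given capacity $\boldsymbol\kappa$ and demand $\mathbf d$, production $\mathbf P$ follows one of two rules, and the lost sales cost is $\ell_t(\boldsymbol\kappa,\mathbf d)=\mathbf c(t)\cdot(\mathbf d-\mathbf P)$.

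1. *Proportional production.* $\mathbf P=\mathbf b(t)+\sigma(\mathbf d-\mathbf b(t))$, for the largest $\sigma\in[0,1]$ such that $\mathbf{uP}\le\boldsymbol\kappa$. Here $\mathbf b(t)\ge\mathbf 0$ is fixed, $\mathbf b(t)\le\mathbf D(t)$ and $\mathbf{ub}(t)\le\boldsymbol\kappa^0(t)$.
2. *Revenue-maximizing production.* $\mathbf P$ minimizes the lost sales cost subject to $\mathbf 0\le\mathbf P\le\mathbf d$ and $\mathbf{uP}\le\boldsymbol\kappa$.

The cost of a policy is

$$
E\sum_t\Big\{\mathbf p(t)\cdot[\mathbf x(t)-\mathbf x(t-1)]^++\mathbf h(t)\cdot\mathbf x(t)+\ell_t(\boldsymbol\kappa(t),\mathbf D(t))\Big\}.\tag{1}
$$

If $\mathbf h=\mathbf 0$, nothing is gained by retiring a tool, and (1) is the objective of Zhang *et al.* (2004).

An *adaptive policy* is any choice of $\mathcal F_{t-\lambda(m)}$-measurable variables $x_m(t)$. It may be designed with full knowledge of the filtration. Let OPT be the infimum of (1) over adaptive policies.

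A *rolling policy* is a rule whose decisions depend only on the deterministic data, the demands observed so far, the forecasts issued so far for all periods, and possibly its own random numbers. It has *guarantee* $\gamma$ if its cost is at most $\gamma\,\mathrm{OPT}$ for every demand process and every filtration.

### 4.2. *Lost sales costs*

We give type $m$ the *slots* $j\sim(m,n)$, $1\le n\le N_m+1$. Each slot holds one tool, except that the last slot of each type is always empty. We write $p_j$, $h_j$ and $\lambda_j$ for the data of the slot's type, and set $\kappa(j,t)=\kappa^0_m(t)+(n-1)a_m$.

For a set $S$ of slots, let $\kappa^S_m$ be the least $\kappa(j,t)$ over the type $m$ slots in $S$, or $\infty$ if there are none. Define

$$
L_t(S,\mathbf d)=\ell_t(\boldsymbol\kappa^S,\mathbf d).
$$

This function is non-decreasing in $S$, and $L_t(\emptyset,\mathbf d)=0$.

Suppose that $S$ is the set of empty slots. If $x_m$ slots of type $m$ are filled, then one of the first $x_m+1$ is empty. Hence the true lost sales are at most $L_t(S,\mathbf d)$, with equality if the slots of each type are filled in order. We omit $t$ and $\mathbf d$ when they are fixed.

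Under revenue maximization, let $w_k$ be the value of the lost sales of family $k$, and let $R_k=c_kd_k$. For $j\sim(m,n)$, put

$$
Q_j=\Big\{\mathbf 0\le\mathbf w\le\mathbf R:\ \sum_k\frac{u_{mk}}{c_k}w_k\ge\mathbf u_m\cdot\mathbf d-\kappa(j,t)\Big\}.
$$

This set contains $\mathbf R$ and is closed under increases within the box. Writing $|\mathbf w|=\sum_kw_k$, we have

$$
L(S)=\min\{|\mathbf w|:\ \mathbf 0\le\mathbf w\le\mathbf R,\ \mathbf w\in Q_j\ \forall j\in S\}.\tag{2}
$$

**Lemma 1.**

(i) *Under proportional production, $L(S)=\max_{j\in S}L(\{j\})$ for non-empty $S$.*

(ii) *Under revenue-maximizing production, for each $S$ there are numbers $\pi_j^S\ge0$, $j\in S$, such that*

$$
\sum_{j\in S}\pi^S_j=L(S)\qquad\text{and}\qquad\sum_{j\in S\cap S'}\pi_j^S\le L(S')\quad\forall S'.
$$

*In particular, $L$ is subadditive.*

**Proof.** For (i), $\sigma$ is the smallest of the values allowed by the individual slots.

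For (ii), take $S$ non-empty. By (2),

$$
L(S)=\min_{\mathbf w^j\in Q_j}\sum_k\max_{j\in S}w^j_k=\min_{\mathbf w^j\in Q_j}\ \max_{\mathbf v}\sum_{j\in S}\mathbf v^j\cdot\mathbf w^j,
$$

where the vectors $\mathbf v^j\ge\mathbf 0$ sum to the all-ones vector. By the minimax theorem, some choice of $\mathbf v$ makes the numbers $\pi^S_j=\min_{\mathbf w\in Q_j}\mathbf v^j\cdot\mathbf w$ sum to $L(S)$. If $\mathbf w$ is optimal for $S'$, then

$$
\sum_{j\in S\cap S'}\pi_j^S\le\sum_{j\in S}\mathbf v^j\cdot\mathbf w=L(S').
$$

Applying this to $\pi^{S_1\cup S_2}$ with $S'=S_1$ and $S'=S_2$ gives subadditivity. ■

The numbers $\pi^S_j$ come from a linear program. A fixed tie-breaking rule makes them measurable in $\mathbf d$.

### 4.3. *Claims and accounts*

Each slot keeps an account with balance $\beta_j(t)$, starting from $\beta_j(0)=0$. For period $t$, its opening balance and its *room* are

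$$
\tilde\beta_j(t)=\min\{\beta_j(t-1),p_j(t)\},\qquad r_j(t)=p_j(t)+h_j(t)-\tilde\beta_j(t).
$$

In period $t-\lambda_j$ the slot chooses a non-negative function of $\mathbf D(t)$. This is its *claim* $Y_j(t)$ on the lost sales of period $t$. The expected claim must fit in the room:

$$
y_j(t)=E[Y_j(t)\mid\mathcal F_{t-\lambda_j}]\le r_j(t).
$$

This expectation is computed from the current forecast. The new balance is

$$
\beta_j(t)=[\tilde\beta_j(t)+y_j(t)-h_j(t)]^+\le p_j(t).
$$

We call the slot *saturated* if $y_j(t)=r_j(t)$, in which case $\beta_j(t)=p_j(t)$.

The *account policy* fills a slot when it is saturated, empties it when its balance is zero, and otherwise leaves it unchanged. The last slot of each type has infinite room, is never saturated, and stays empty.

Let $S_t$ be the set of unsaturated slots. We say that the claims have *factor* $\rho$ if, for every $t$, with probability one,

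$$
\sum_{j\in S}Y_j(t)\le L_t(S,\mathbf D(t))\quad\forall S,\tag{3}
$$

$$
L_t(S_t,\mathbf D(t))\le\rho\sum_jY_j(t).\tag{4}
$$

**Lemma 2.** *If the claims have factor $\rho$, then the account policy costs at most $(\rho+2)\,\mathrm{OPT}$. If $\mathbf h=\mathbf 0$, it costs at most $(\rho+1)\,\mathrm{OPT}$.*

**Proof.** Let $G=E\sum_{t,j}Y_j(t)=E\sum_{t,j}y_j(t)$. We first show that $G\le\mathrm{OPT}$.

Fix a slot that can be filled, and drop its index. For every $t$,

$$
y(t)-h(t)\le\beta(t)-\tilde\beta(t).
$$

For $t\ge2$ we also have $\beta(t-1)-\tilde\beta(t)\le p(t-1)-p(t)$. Summing over an interval gives

$$
\sum_{t=s}^{s'}[y(t)-h(t)]\le\beta(s')+\sum_{t=s+1}^{s'}[p(t-1)-p(t)]\le p(s).\tag{5}
$$

Take any adaptive policy, fill its slots in order, and let $x_j^*(t)$ indicate that slot $j$ is filled. Apply (5) to each maximal interval during which a slot is filled. It follows that $\sum_{t,j}y_j(t)x^*_j(t)$ is at most the purchase and operating cost of that policy.

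Since $x^*_j(t)$ is $\mathcal F_{t-\lambda_j}$-measurable, $E[Y_j(t)x_j^*(t)]=E[y_j(t)x^*_j(t)]$. By (3), $\sum_jY_j(t)(1-x^*_j(t))$ is at most the policy's lost sales in period $t$. Adding the two bounds gives $G\le\mathrm{OPT}$.

We now bound the three costs of the account policy. Fix a slot, and let $x(t)$ indicate that it is filled. A filled slot has a positive balance, so in all cases

$$
\beta(t)\le\beta(t-1)+y(t)-h(t)x(t).\tag{6}
$$

Summing (6) shows that the expected operating cost is at most $G$.

When the slot is filled anew in period $t$, we have $\beta(t)=p(t)$. Its balance was zero when it was last emptied, or at time 0. By (6), $p(t)$ is at most the sum of the $y$'s since then. These intervals are disjoint, so the expected purchase cost is at most $G$.

Finally, every empty slot is unsaturated. By (4), the expected lost sales are at most $\rho G$. ■

### 4.4. *Guarantees for arbitrary lead times*

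Fix $t$, and number the slots in order of non-increasing lead time. In a *sequential rule*, slot $j$ receives an *offer* $O_j(\mathbf d)\ge0$. It accepts the largest fraction $\alpha_j\in[0,1]$ such that

$$
\alpha_jE[O_j(\mathbf D(t))\mid\mathcal F_{t-\lambda_j}]\le r_j(t),
$$

and claims $Y_j(t)=\alpha_jO_j(\mathbf D(t))$. The offer may depend on the fractions $\alpha_i$ with $i<j$, since these are already known. An unsaturated slot has $\alpha_j=1$. It is therefore enough to verify (4) with $\{j:\alpha_j=1\}$ in place of $S_t$.

**Theorem 1.** *Under Assumptions 1–3 with proportional production, there is a deterministic rolling policy with guarantee 3. The guarantee is 2 if $\mathbf h=\mathbf 0$.*

**Proof.** Let $g_j=L_t(\{j\},\mathbf d)$, and use the offers

$$
O_j(\mathbf d)=\int_0^{g_j}\prod_{i<j:\ g_i>v}(1-\alpha_i)\,dv.
$$

At level $v$, only the slots with $g_j>v$ contribute to the claims. Their contributions sum to

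$$
1-\prod_{j:\ g_j>v}(1-\alpha_j)\le1.
$$

Hence the claims of a set $S$ total at most $\max_{j\in S}g_j$, which is (3) by Lemma 1(i). If $\alpha_j=1$, the displayed sum equals one for every $v<g_j$. This gives (4) with $\rho=1$, and Lemma 2 applies. ■

For a ray-based forecast, the order of the $g_j$ is the same all along a ray. Each expected offer is then a finite combination of the partial expectations used by Zhang *et al.* (2004), and no optimization is needed.

**Theorem 2.** *Under Assumptions 1–3 with revenue-maximizing production, there is a deterministic rolling policy with guarantee*

$$
2+\min\{\Lambda,\ 6\ln(K+1)\}.
$$

*The guarantee is smaller by one if $\mathbf h=\mathbf 0$.*

The proof, in Appendix A, constructs claims with factor $\Lambda$ and claims with factor $6\ln(K+1)$.

### 4.5. *A common lead time*

Suppose now that all lead times equal $\lambda$ and that production is proportional. Let $f_t(\mathbf x)$ be the expected lost sales in period $t$ under the forecast issued in period $t-\lambda$. Let $V_t(\mathbf x)$ be the minimum of

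$$
\sum_{s\le t}\big\{\mathbf p(s)\cdot[\mathbf x(s)-\mathbf x(s-1)]^++\mathbf h(s)\cdot\mathbf x(s)+f_s(\mathbf x(s))\big\}
$$

over all plans with $\mathbf x(t)=\mathbf x$. The function $V_t$ is known in period $t-\lambda$.

The *hindsight policy* draws a single number $\theta\in(0,1)$ at the outset. For period $t$ it chooses the least minimizer $\mathbf x^\theta(t)$ of

$$
V_t(\mathbf x)-\theta\,\mathbf p(t)\cdot\mathbf x.\tag{7}
$$

Thus it re-plans the past, as if the final tools could be sold at a fraction $\theta$ of their price.

With ray-based forecasts, (7) is a minimum-cut problem. Start from the Capacity Expansion Network of Zhang *et al.* (2004) for periods $1,\dots,t$, and make four changes:

1. Replace the time monotonicity arcs by arcs of capacity $p_j(s)$ from $x(j,s)$ to $x(j,s-1)$, identifying $x(j,0)$ with the sink.
2. Give the purchase arcs capacity $h_j(s)$.
3. Add an arc of capacity $\theta p_j(t)$ from the source to $x(j,t)$.
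4. Keep the slots of each type in order by means of infinite arcs.

**Theorem 3.** *Under Assumptions 1–3 with proportional production and a common lead time, the hindsight policy with uniform $\theta$ has guarantee 2. If $\mathbf h=\mathbf 0$ and $\theta$ has density proportional to $e^{-\theta}$, it has guarantee $e/(e-1)$.*

The proof is in Appendix B.

## 5. Limits of rolling policies

The policies of Section 4 use no data beyond one lead time. With one tool and deterministic demand, any such policy is an online algorithm for the one-resource problems of Section 2. Among such policies, the constants of Theorem 1 are therefore optimal for deterministic ones, and those of Theorem 3 are optimal for randomized ones (Karlin *et al.*, 1994; Albers and Quedenfeld, 2018).

The next result applies to all rolling policies, including those that randomize and use the forecasts for the whole horizon.

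**Theorem 4.** *Let $\Lambda\ge1$ and $B\ge3$ be integers, and let $0<\epsilon\le1$. There is a finite family of instances with revenue-maximizing production that has the following properties.*

(i) *There are $\Lambda$ distinct lead times and at most $2\lceil2\Lambda B/\epsilon\rceil B^\Lambda$ product families. All tools have the same constant price, and $\mathbf h=\mathbf 0$.*

(ii) *The instances have the same data and the same demand distribution. They differ only in their filtrations.*

(iii) *$\mathrm{OPT}\le1+\epsilon$ in every instance, but every rolling policy costs at least $\Lambda(1-2/B)$ in some instance.*

The proof is in Appendix C. The idea is that one small cut in production can relieve almost all of the overloaded tools, across all the lead times. Which cut is the right one depends on which uncertainties will be resolved too late to act on. A planner who knows this buys only the few tools that the cut misses. A rolling planner learns it one ordering date too late. At each date it must either buy a large group of tools or risk one more cut in production.

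**Corollary 1.** *Under Assumptions 1–3 with revenue-maximizing production, let $\gamma(\Lambda,K)$ be the infimum of the guarantees of rolling policies over instances with at most $\Lambda$ distinct lead times and at most $K\ge2$ product families. Then*

$$
\frac14\min\Big\{\Lambda,\Big\lfloor\frac{\log_2K-4}{3}\Big\rfloor\Big\}\le\gamma(\Lambda,K)\le2+\min\{\Lambda,6\ln(K+1)\},
$$

*so that $\gamma(\Lambda,K)=\Theta(\min\{\Lambda,\log K\})$. If $\mathbf h=\mathbf 0$ and $K$ is unrestricted, the infimum lies between $\Lambda$ and $\Lambda+1$.*

**Proof.** The upper bounds are Theorem 2. Apply Theorem 4 with $n\le\Lambda$ lead times, $B=4$ and $\epsilon=1$. This uses at most $16n4^n\le2^{3n+4}$ families and gives a ratio of at least $n/4$. For small $K$, the order of growth follows from $\gamma\ge1$. For the last claim, let $B\to\infty$ and $\epsilon\to0$. ■

**Table 1.** Guarantees of rolling policies under Assumptions 1–3

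| *Production* | *Lead times* | *No operating costs* | *With operating costs* |
|---|---|---|---|
| Proportional (randomized policy) | Common | $e/(e-1)$ | $2$ |
| Proportional | Arbitrary | $2$ | $3$ |
| Revenue-maximizing | Common | $2$ | $3$ |
| Revenue-maximizing | Arbitrary | $\Theta(\min\{\Lambda,\log K\})$ | $\Theta(\min\{\Lambda,\log K\})$ |

## 6. Conclusions

We have determined, up to constant factors, how much a capacity planner can lose by relying on forecasts without a model of their revision. The loss is bounded under proportional production, and it is bounded under revenue maximization if the lead times are equal. When revenue maximization is combined with unequal lead times, the worst-case loss is of order $\min\{\Lambda,\log K\}$.

These are worst-case statements. The instances of Theorem 4 have very many tool types, and we have not tested the policies on industrial data. We have not determined the best randomized constant for proportional production with unequal lead times. Our analysis also does not cover retirement on shorter notice than purchase.

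## Appendices

### Appendix A: Proof of Theorem 2

Fix $t$. By Lemma 2, it suffices to construct claims with each of the two factors.

**Claims with factor $\Lambda$.** Treat each class of slots with the same lead time $\lambda$ separately, in period $t-\lambda$. Start with zero claims, and run an auxiliary clock $\tau$ from 0 to 1. Let $S(\tau)$ be the set of slots in the class that are still unsaturated. For $j\in S(\tau)$, increase $Y_j$ at the rate

$$
\pi_j^{S(\tau)}(\mathbf D(t))/\Lambda.
$$

Remove a slot from $S(\tau)$ when its expected claim reaches its room. There are finitely many removals, and their times depend only on the rooms and the current forecast.

By Lemma 1(ii), the slots of this class that lie in any set $S'$ claim at most $L(S')/\Lambda$. Summing over the classes gives (3).

The total claim of the class is

$$
\frac1\Lambda\int_0^1L(S(\tau))\,d\tau\ge\frac{L(S(1))}{\Lambda}.
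$$

The set $S_t$ is the union of the sets $S(1)$ over the classes. Subadditivity now gives (4) with $\rho=\Lambda$.

**Claims with factor $6\ln(K+1)$.** We define a sequential rule. Fix $\mathbf d$, and write the inequality that defines $Q_j$ as $\sum_kg_{jk}w_k\ge\delta_j$. We maintain a vector $\mathbf w$, initially zero, which is passed from slot to slot. Put $\hat{\mathbf w}=\min\{2\mathbf w,\mathbf R\}$.

Suppose that slot $j$ is being processed and $\hat{\mathbf w}\notin Q_j$. Let

$$
A=\{k:2w_k<R_k\},\qquad\delta'=\delta_j-\sum_{k\notin A}g_{jk}R_k.
$$

Since $\hat{\mathbf w}\notin Q_j$, we have $2\sum_{k\in A}g_{jk}w_k<\delta'$. Thus $\delta'>0$. The numbers $q_k=g_{jk}/\delta'$ satisfy

$$
\sum_{k\in A}q_kw_k<\frac12,\qquad\sum_{k\in A}q_kw^*_k\ge1\quad\forall\,\mathbf w^*\in Q_j.\tag{A1}
$$

Let $\mathbf w$ grow in auxiliary time according to

$$
\frac{dw_k}{d\tau}=q_kw_k+\frac1K\qquad(k\in A),
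$$

with the other coordinates fixed. Update $A$ and $\mathbf q$ whenever a coordinate leaves $A$. Each coordinate in $A$ grows at rate at least $1/K$, and $\mathbf R\in Q_j$. Hence $\hat{\mathbf w}$ enters $Q_j$ after a finite time $\tau_j\ge0$. The offer is

$$
O_j(\mathbf d)=\frac{\tau_j}{2\ln(K+1)}.
$$

Once $\alpha_j$ has been chosen, we run the process only for time $\alpha_j\tau_j$, and pass the resulting $\mathbf w$ to the next slot.

To prove (4), note that $|\mathbf w|$ grows at rate at most $3/2$, by (A1). The final $\hat{\mathbf w}$ lies in $Q_j$ for every $j$ with $\alpha_j=1$. By (2),

$$
L(\{j:\alpha_j=1\})\le2|\mathbf w|\le3\sum_j\alpha_j\tau_j=6\ln(K+1)\sum_jY_j.
$$

To prove (3), fix $S$, and let $\mathbf w^*$ be optimal in (2). Consider the relative-entropy potential

$$
\Phi=\sum_{k:\ w_k^*>0}w^*_k\ln\Big(\min\{w_k,w^*_k\}+\frac{w_k^*}{K}\Big).
$$

It never decreases, and its total increase is at most $L(S)\ln(K+1)$.

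While a slot $j\in S$ is being processed, let $A'=\{k\in A:w_k<w^*_k\}$. By (A1),

$$
\sum_{k\in A'}q_kw_k^*\ge1-\sum_{k\in A\setminus A'}q_kw_k>\frac12.
$$

Therefore, except at finitely many times,

$$
\frac{d\Phi}{d\tau}=\sum_{k\in A'}\frac{(q_kw_k^*)\,w_k+w^*_k/K}{w_k+w_k^*/K}\ge\sum_{k\in A'}\min\{1,q_kw^*_k\}\ge\frac12.
$$

It follows that $\sum_{j\in S}\alpha_j\tau_j\le2\ln(K+1)L(S)$, which is (3).

This argument holds for all choices of the fractions. Taking $S=\{j\}$ and $\alpha_j=1$ shows that $O_j(\mathbf d)\le\mathbf c\cdot\mathbf d$, so the offers are integrable. ■

### Appendix B: Proof of Theorem 3

Fix a realization of the forecasts, and let $Z=\min_{\mathbf x}V_T(\mathbf x)$. For any adaptive policy, the expected lost sales in period $t$ equal $Ef_t(\mathbf x(t))$. Hence $EZ\le\mathrm{OPT}$, and it suffices to compare our cost with $Z$.

**Submodularity.** For given demand, the lost sales are a maximum of non-increasing functions of the separate coordinates $x_m$. Their value at $\mathbf x\wedge\mathbf x'$ is the larger of their values at $\mathbf x$ and $\mathbf x'$. Their value at $\mathbf x\vee\mathbf x'$ is at most the smaller one. Thus $f_t$ is submodular and non-increasing.

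Set $V_0(\mathbf 0)=0$, and $V_0=\infty$ elsewhere. Then

$$
U_t(\mathbf x)=\min_{\mathbf x'}\{V_{t-1}(\mathbf x')+\mathbf p(t)\cdot[\mathbf x-\mathbf x']^+\},\qquad V_t(\mathbf x)=U_t(\mathbf x)+f_t(\mathbf x)+\mathbf h(t)\cdot\mathbf x.
$$

Minimizing a submodular function over some of its variables preserves submodularity (Topkis, 1998). Hence $U_t$ and $V_t$ are submodular, and all the least minimizers below exist.

We use the following standard fact.

> (B1) If $F$ is submodular and $g$ is non-increasing, then the least minimizer $\mathbf x$ of $F$ lies below every minimizer $\mathbf x'$ of $F+g$.

Indeed, the optimality of $\mathbf x'$ gives $F(\mathbf x')\le F(\mathbf x\vee\mathbf x')$. Submodularity then gives $F(\mathbf x\wedge\mathbf x')\le F(\mathbf x)$, so $\mathbf x\le\mathbf x'$.

**Three auxiliary problems.** For $\theta\in[0,1]$, define

$$
\begin{aligned}
A_t(\theta)&=\min_{\mathbf x}\{V_{t-1}(\mathbf x)-\theta\mathbf p(t)\cdot\mathbf x\},\\
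C_t(\theta)&=\min_{\mathbf x}\{U_t(\mathbf x)+f_t(\mathbf x)-\theta\mathbf p(t)\cdot\mathbf x\},\\
W_t(\theta)&=\min_{\mathbf x}\{V_t(\mathbf x)-\theta\mathbf p(t)\cdot\mathbf x\},
\end{aligned}
$$

with $W_0=0$. Denote their least minimizers by $\mathbf x^-$, $\mathbf x^+$ and $\mathbf x^\theta(t)$, respectively.

The quantity $\mathbf p(t)\cdot[\mathbf x-\mathbf x']^+-\theta\mathbf p(t)\cdot(\mathbf x-\mathbf x')$ is non-negative. For $0<\theta<1$, it vanishes only when $\mathbf x=\mathbf x'$. Replacing $V_{t-1}$ by $U_t$ therefore leaves $A_t(\theta)$ unchanged, and for $0<\theta<1$ it leaves the minimizers unchanged too.

Since prices do not rise and $f_t$ and $\mathbf h$ are non-negative,

$$
W_{t-1}(\theta)\le A_t(\theta)\le C_t(\theta)\le W_t(\theta).\tag{B2}
$$

**Lost sales and operating costs.** Evaluating $W_t(\theta)$ at its minimizer gives

$$
f_t(\mathbf x^\theta(t))+\mathbf h(t)\cdot\mathbf x^\theta(t)\le W_t(\theta)-A_t(\theta).\tag{B3}
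$$

By (B2), these costs sum to at most $W_T(\theta)\le Z$.

**Purchase costs.** Let $0<\theta<1$. We apply (B1) three times:

- adding $f_t$ to $U_t-\theta\mathbf p(t)\cdot\mathbf x$ gives $\mathbf x^-\le\mathbf x^+$;
- adding $-\mathbf h(t)\cdot\mathbf x$ to $V_t-\theta\mathbf p(t)\cdot\mathbf x$ gives $\mathbf x^\theta(t)\le\mathbf x^+$;
- adding $-\theta[\mathbf p(t-1)-\mathbf p(t)]\cdot\mathbf x$ to $V_{t-1}-\theta\mathbf p(t)\cdot\mathbf x$ gives $\mathbf x^-\le\mathbf x^\theta(t-1)$. For $t=1$ both vectors are zero.

Thus $[\mathbf x^\theta(t)-\mathbf x^\theta(t-1)]^+\le\mathbf x^+-\mathbf x^-$.

Let $\Gamma_t=C_t-A_t\ge0$. This function is continuous and piecewise linear. For almost every $\theta$, the purchase cost in period $t$ is at most

$$
\mathbf p(t)\cdot(\mathbf x^+-\mathbf x^-)=-\Gamma_t'(\theta).
$$

For uniform $\theta$, its expectation is at most $\Gamma_t(0)$. By (B2), $\sum_t\Gamma_t(0)\le W_T(0)=Z$. The total expected cost is therefore at most $2Z$.

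**The case $\mathbf h=\mathbf 0$.** Now $C_t=W_t$. By (B3), the whole cost of period $t$ is at most $\Gamma_t(\theta)-\Gamma_t'(\theta)$. Its expectation is at most

$$
\frac{1}{1-e^{-1}}\int_0^1e^{-\theta}[\Gamma_t(\theta)-\Gamma'_t(\theta)]\,d\theta=\frac{\Gamma_t(0)-e^{-1}\Gamma_t(1)}{1-e^{-1}}\le\frac e{e-1}\Gamma_t(0).
$$

Summing over $t$ proves the claim. If tools cannot be retired, we keep the running maximum of $\mathbf x^\theta$. This increases neither purchases nor lost sales. ■

### Appendix C: Detailed proof of Theorem 4

Write $[n]=\{1,\dots,n\}$, and set

$$
\eta=1-\frac2B,\qquad H=\Big\lceil\frac{2\Lambda B}{\epsilon}\Big\rceil,\qquad N=\Big\lceil\frac{2\Lambda B^{\Lambda H}}{\epsilon}\Big\rceil.
$$

We use $H$ complete $B$-ary trees of depth $\Lambda$, indexed by $g\in[H]$. A node is a word $v$ over $[B]$, and its depth is its length $|v|$. Demand occurs only in period $T=\Lambda+1$.

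**Product families.** Each leaf $\omega\in[B]^\Lambda$ of each tree $g$ is a *leaf family* $(g,\omega)$, with demand 1 and unit lost sales cost 1.

Each node $v$ of tree $g$ with $|v|<\Lambda$ carries a *label* $\xi(g,v)$. The labels are independent and uniform on $[N]$. Such a node has two *label families*, with demands $\xi(g,v)$ and $N^2-\xi(g,v)^2$. Both have unit lost sales cost $2N$.

The number of families is at most

$$
HB^\Lambda+2H\,\frac{B^\Lambda-1}{B-1}\le2HB^\Lambda.
$$

**Tool types.** There is one type for each quadruple $(i,\mathbf v,\mathbf e,\mathbf l)$, where

- $i\in[\Lambda]$ is its class;
- $\mathbf v=(v_1,\dots,v_H)$ lists one node of depth $i-1$ in each tree;
- $\mathbf e\in[B]^H$ and $\mathbf l\in[N]^H$.

The lead time of class $i$ is $\Lambda+1-i$, so its tools must be ordered by period $i$. One tool of each type may be added. It has capacity $\eta$ and price $(BN)^{-H}$.

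For each $g$, type $(i,\mathbf v,\mathbf e,\mathbf l)$ is used as follows. A unit of leaf family $(g,\omega)$ uses one unit of capacity if $\omega$ begins with $v_g$ and $\omega_i\ne e_g$. Units of the two label families of $(g,v_g)$ use $2l_g$ and $1$ units of capacity, respectively. No other family uses this type. Its workload at full demand is therefore

$$
H(B-1)B^{\Lambda-i}+\sum_g\big[N^2+l_g^2-(\xi(g,v_g)-l_g)^2\big].
$$

We set its installed capacity to $H(B-1)B^{\Lambda-i}+\sum_g(N^2+l_g^2)-\eta$. The workload then exceeds the installed capacity by

$$
\eta-\sum_g(\xi(g,v_g)-l_g)^2.
$$

Since $0<\eta<1$, the type is overloaded if and only if $\xi(g,v_g)=l_g$ for all $g$. The overload is then exactly $\eta$, and the added tool removes it.

**Filtrations.** An instance is specified by a list $\mathbf z=(z_1,\dots,z_H)$ of one leaf in each tree. Let $z_{g,i}$ be the $i$th letter of $z_g$.

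For $1\le i\le\Lambda$, the information $\mathcal F_i$ consists of the labels $\xi(g,v)$ such that $|v|\le i-1$ and $v$ is not a prefix of $z_g$. Nothing is known earlier. The remaining labels are revealed with the demand. Properties (i) and (ii) now hold.

Let $\mathbf v^i$ list the prefixes of $z_1,\dots,z_H$ of length $i-1$. The forecasts issued up to period $i$ depend only on $\mathbf v^i$ and the revealed labels.

**The optimal cost.** Consider the adaptive policy that makes two purchases in each period $i\le\Lambda$.

First, it buys every type $(i,\mathbf v,\mathbf e,\mathbf l)$ with $\mathbf v\neq\mathbf v^i$ for which $\mathbf l$ agrees with the revealed labels. For each such $\mathbf v$, at least one of the labels $\xi(g,v_g)$ has been revealed. This purchase therefore costs at most

$$
B^{(i-1)H}\cdot B^H\cdot N^{H-1}\cdot(BN)^{-H}\le B^{\Lambda H}/N.
$$

Second, it buys every type $(i,\mathbf v^i,\mathbf e,\mathbf l)$ for which $e_g=z_{g,i}$ holds for more than $2H/B$ indices $g$. The cost equals the fraction of vectors $\mathbf e$ with this property. For uniform $\mathbf e$, the number of agreements has mean $H/B$ and variance at most $H/B$. By Chebyshev's inequality, the cost is at most $B/H$.

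Any overloaded type that has not been bought has the form $(i,\mathbf v^i,\mathbf e,\mathbf l)$, with $e_g\ne z_{g,i}$ for at least $\eta H$ indices $g$. In period $T$, give up $1/H$ units of each leaf family $(g,z_g)$. This costs 1, and it lowers the workload of every such type by at least $\eta$. Consequently,

$$
\mathrm{OPT}\le1+\Lambda\Big(\frac{B^{\Lambda H}}N+\frac BH\Big)\le1+\epsilon.
$$

**The cost of a rolling policy.** Fix a rolling policy. Draw $\mathbf z$ uniformly, independently of the labels and of the policy's random numbers.

Call the $(BN)^H$ types $(i,\mathbf v^i,\mathbf e,\mathbf l)$ the *candidates* of class $i$. Let $q_i$ be the fraction of them whose added tool is in service in period $T$. The policy spends at least $q_i$ on class $i$.

Call a candidate *critical* if $e_g=z_{g,i}$ and $l_g=\xi(g,v_g^i)$ for all $g$. Each class has exactly one critical type, and it is overloaded.

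Condition on $\mathbf v^i$, on the labels revealed by period $i$, and on the policy's random numbers. These determine which class $i$ tools are in service in period $T$. The letters $z_{g,i}$ and the labels $\xi(g,v^i_g)$ remain independent and uniform. Hence the critical type is uniform among the candidates, and it lacks its added tool with conditional probability $1-q_i$.

The critical type of class $i$ is used only by the following families:

- the leaf families $(g,\omega)$ for which $\omega$ first differs from $z_g$ in position $i$;
- the label families of the nodes $(g,v_g^i)$.

These sets of families are disjoint for different $i$. Removing a unit of workload from a type costs at least 1, because each family's unit lost sales cost is at least its utilization. Each critical type that lacks its added tool therefore contributes a separate loss of at least $\eta$, however production is chosen.

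Averaged over $\mathbf z$, the cost of the policy is at least

$$
\sum_{i=1}^\Lambda E\big[q_i+\eta(1-q_i)\big]\ge\Lambda\eta.
$$

For some $\mathbf z$ the cost is at least this average, which proves (iii). ■
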